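# Serre's theorem for controllable systems: two sufficient conditions and a counterexample

Claude

*Autonomous unpublished manuscript*

**Abstract**

By a theorem of Serre, two points of a closed Riemannian manifold are joined by infinitely many geodesics. The analogous statement for the time extremals of a controllable system is shown to be false on every sphere of dimension at least two, for a $C^1$-open set of Zermelo navigation problems. The statement is proved, for relaxed and possibly abnormal extremals, if the fundamental group is infinite or if nearby points can be joined by trajectories depending continuously on them. The proof uses a multiplier rule for sublevel sets on a metric space.

*Keywords:* Multiplier rule; Derivate; Maximum principle; Controllability; Zermelo navigation

## 1. Introduction

McAsey and Mou [14,15] derived the maximum principle from a multiplier rule for minimizers on a metric space. In the classical calculus of variations, the multiplier rule also has solutions that are not minimizers but are forced by topology. On a closed connected Riemannian manifold, any two points are joined by arbitrarily long geodesics [19], and there is a closed geodesic [13]. We ask whether the maximum principle must likewise have many solutions when the system is *controllable*, meaning that every point can be steered to every other.

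Agrachev and Vakhrameev [2,21] developed Morse theory for control systems of constant rank. Spaces of trajectories were compared with loop spaces in [4,8,17]. Boarotto and Lerario [4] proved Serre's theorem for affine systems with unbounded controls and bracket generating controlled fields, at regular values of the endpoint map. Generic sub-Riemannian structures of rank at least three are treated in [1]. In these versions of Serre's theorem the drift is absent or can be overpowered by the controls. We allow a drift that is stronger than the controls.

The answer is negative in general (Theorem 11). On the round sphere $S^n$, $n\ge2$, there is a smooth wind for which navigation at unit speed is controllable, yet no extremal leaving the north pole ever returns to it. Each other point near the pole is reached from it by exactly one extremal, and no extremal is periodic. The wind preserves a smooth volume. Controllability and the absence of returning and periodic extremals persist under $C^1$-small changes of the wind.

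The answer is positive under either of two additional assumptions (Theorem 8). One is that the fundamental group is infinite. The other is that nearby points can be joined by trajectories, not necessarily short, that depend continuously on the points. In both cases every time interval of a fixed length contains the duration of an extremal between any two given points. These extremals are relaxed and may be abnormal. The second assumption holds for all bracket generating systems of Killing fields, and hence for bracket generating finite-level Schrödinger equations with bounded controls. Such systems need not be small-time locally controllable anywhere.

Section 2 supplies the multiplier rule that we need. It combines the penalization of [14] with the deformation technique of Corvellec, Degiovanni and Marzocchi [6,7]. Section 3 proves the positive result, using products of loops as in the Riemannian argument of Schwarz [18]. Section 4 gives the counterexample and can be read directly after Definition 2.

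## 2. A multiplier rule for sublevel sets

Let $(\mathcal W,d)$ be a complete metric space, $Z$ a Banach space, and $Q\subset Z$ nonempty, closed and convex. Give $\mathbb R\times Z$ the norm $(|z^0|^2+\|z\|^2)^{1/2}$. Let $\Phi=(J,S):\mathcal W\to\mathbb R\times Z$ be continuous, and put
$$\mathcal A=\{w: S(w)\in Q\},\qquad \mathcal A^c=\{w\in\mathcal A: J(w)\le c\}.$$

**Problem.** Given $a<b$, find multipliers when $\mathcal A^a$ is not a strong deformation retract of $\mathcal A^b$.

The sequential strict derivates of [14] do not suffice for this purpose.

**Example 1.** Let $\mathcal W=\{(s,t)\in\mathbb R^2:|s|=|t|\}$ with the maximum metric, let $J(s,t)=t$, and impose no constraint. Then $-1$ is a sequential strict derivate of $J$ at every point, so there is no multiplier. Nevertheless $\mathcal A^{1}$ is connected and $\mathcal A^{-1}$ is not.

We therefore require variations to depend continuously on the point being varied.

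**Definition 1.** A *local deformation* at $w$ is a continuous map $h:V\times[0,r]\to\mathcal W$ with $d(h(v,t),v)\le t$, where $V$ is a neighborhood of $w$ and $r>0$.

(a) A function $G$ *descends at rate* $\sigma$ at $w$ if some local deformation satisfies $G(h(v,t))\le G(v)-\sigma t$. The supremum of these rates is the weak slope of [7].

(b) A vector $\zeta$ is a *continuous $\delta$-derivate* of $\Phi$ at $w$ if some local deformation satisfies
$$\|\Phi(h(v,t))-\Phi(v)-t\zeta\|\le\delta t.$$
The set of such pairs $(\zeta,\delta)$ is denoted by $K(w)$.

(c) An *$\varepsilon$-multiplier* at $w$ is a functional $\hat\psi=(\psi^0,\psi)\in[0,\infty)\times Z^*$ of norm one such that
$$\langle\hat\psi,\zeta\rangle\ge-\varepsilon-\delta\quad\text{for all }(\zeta,\delta)\in K(w),\tag{1}$$
$$\langle\psi,q-S(w)\rangle\le0\quad\text{for all }q\in Q.\tag{2}$$

The set $K(w)$ contains $(0,0)$. It is convex, since two local deformations can be combined into $h_2(h_1(v,\lambda t),(1-\lambda)t)$.

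The next lemma takes the place of Ekeland's principle. It is a form of the deformation theorem of [6].

**Lemma 1.** *Let $\mathcal X$ be a complete metric space, $G:\mathcal X\to[0,\infty)$ continuous, $O\subset\mathcal X$ open, and $\sigma>0$. Suppose that $G$ descends at rate $\sigma$ at every point of $O'=O\cap\{G>0\}$. Write $v\preceq w$ if $\sigma d(v,w)\le G(w)-G(v)$, and let*
$$\mathcal X_0=\{w: v\in O\text{ whenever }v\preceq w\}.$$
*Then there is a continuous $R:\mathcal X_0\times[0,1]\to\mathcal X$ with $R(w,0)=w$, $R(w,s)\preceq w$ and $G(R(w,1))=0$.*

**Proof.** Choose descending deformations $h_i$ on sets $B(v_i,2r_i)\times[0,r_i]$ and a locally finite partition of unity $\{\theta_i\}$ on $O'$ with $\operatorname{supp}\theta_i\subset B(v_i,r_i)$. Order the indices. Choose a continuous $\tau:O'\to(0,\infty)$ with $\tau\le r_i$ on $\operatorname{supp}\theta_i$.

For $w\in O'$ and $s\in[0,1]$, apply to $w$, in order, the finitely many maps $h_i(\cdot,s\tau(w)\theta_i(w))$ with $w\in\operatorname{supp}\theta_i$. Call the result $k(w,s)$. The intermediate points lie within $\tau(w)$ of $w$, so $k$ is well defined and continuous. Moreover,
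$$k(w,s)\preceq w,\qquad G(k(w,1))\le G(w)-\sigma\tau(w).\tag{3}$$
Put $k(w,s)=w$ if $G(w)=0$. Since $d(k(w,s),w)\le G(w)/\sigma$, the map $k$ is continuous on $O\times[0,1]$.

The relation $\preceq$ is closed and transitive. For $w\in\mathcal X_0$ we can therefore define $w_0=w$ and $w_{j+1}=k(w_j,1)$. Since $\sum d(w_j,w_{j+1})\le G(w)/\sigma$, the sequence converges to some $w_\infty\preceq w$, and $w_\infty\in O$. If $G(w_\infty)>0$, then $\tau(w_j)\to\tau(w_\infty)>0$, which contradicts (3). Thus $G(w_j)\to0$.

Define $R(w,j+s)=k(w_j,s)$ and $R(w,\infty)=w_\infty$. For $t\ge j$, the point $R(w,t)$ is within $G(w_j)/\sigma$ of $w_j$, and $w_j$ depends continuously on $w$. Hence $R$ is continuous on $\mathcal X_0\times[0,\infty]$. It remains to reparametrize $[0,\infty]$. □

**Proposition 2.** *Let $V\subset\mathcal W$ be open, and suppose that no point of $V$ has an $\varepsilon$-multiplier, where $\varepsilon>0$. Then $J$, as a function on the metric space $\mathcal A$, descends at rate $\varepsilon/2$ at every point of $\mathcal A\cap V$.*

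**Proof.** Let $g$ be the distance function of $(-\infty,0]\times Q$. Give $\mathcal X=\mathcal W\times\mathbb R$ the metric $d(w,w')+(2/\varepsilon)|c-c'|$, and put
$$G(w,c)=g(J(w)-c,S(w)).$$

Suppose that $w\in V$ and $G(w,c)>0$, and write $y=(J(w)-c,S(w))$. Every $\hat\psi\in\partial g(y)$ has norm one and satisfies
$$\langle\hat\psi,(s,q)-y\rangle\le-g(y)\qquad(s\le0,\ q\in Q).$$
Consequently $\psi^0\ge0$ and $\langle\psi,q-S(w)\rangle\le\psi^0(J(w)-c)-g(y)\le0$. So each $\hat\psi\in\partial g(y)$ must violate (1).

The set $\partial g(y)$ is convex and weak\* compact, and $K(w)$ is convex. The minimax theorem [9] gives a single pair $(\zeta,\delta)\in K(w)$ with
$$g'(y;\zeta)=\max_{\hat\psi\in\partial g(y)}\langle\hat\psi,\zeta\rangle<-\varepsilon-\delta.$$
Hence the inequality $g(y'+t\zeta)\le g(y')-(\varepsilon+\delta)t$ holds for some $t=t_0>0$ and all $y'$ near $y$. By convexity it holds for $0\le t\le t_0$. Apply the deformation associated with $(\zeta,\delta)$, keeping the second coordinate fixed. Since $g$ is 1-Lipschitz, $G$ descends at rate $\varepsilon$ at $(w,c)$.

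Now use Lemma 1 with $O=V\times\mathbb R$ and $\sigma=\varepsilon$. Let $v\in\mathcal A$ be near a given point of $\mathcal A\cap V$, and let $t\ge0$ be small. The point $(v,J(v)-\varepsilon t)$ has $G=\varepsilon t$, so it lies in $\mathcal X_0$. The map $R(\cdot,1)$ sends it to a zero $(v',c')$ of $G$ at distance at most $t$. Therefore
$$v'\in\mathcal A,\qquad d(v',v)\le t,\qquad J(v')\le c'\le J(v)-\varepsilon t/2.$$
The map $(v,t)\mapsto v'$ is the required deformation. □

**Theorem 3** *(Multiplier rule).* *Suppose that $a<b$ and that $\mathcal A^a$ is not a strong deformation retract of $\mathcal A^b$. Then for every $\varepsilon>0$ there is an $\varepsilon$-multiplier at some $w\in\mathcal W$ with*
$$a-\varepsilon<J(w)<b+\varepsilon,\qquad \operatorname{dist}(S(w),Q)<\varepsilon.$$

**Proof.** Otherwise Proposition 2 applies to the open set defined by these inequalities. Use Lemma 1 with $\mathcal X=\mathcal A$, $G=\max\{J-a,0\}$, $O=\{J<b+\varepsilon\}$ and $\sigma=\varepsilon/2$. Then $\mathcal A^b\subset\mathcal X_0$. The homotopy $R$ keeps $\mathcal A^b$ in itself, fixes $\mathcal A^a$ and ends in $\mathcal A^a$, which is a contradiction. □

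## 3. Systems with infinitely many extremals

Let $M$ be a closed connected smooth manifold of positive dimension, with an auxiliary Riemannian metric. Let $U$ be a compact metric space. Consider
$$\dot x=f(x,u),\qquad u\in U,\tag{4}$$
where $f$ and its derivative $f_x$ are jointly continuous.

We use relaxed controls [22]. These are measurable functions $\mu$ whose values are probability measures on $U$, and $f(x,\mu)=\int f(x,u)\,d\mu(u)$. If $U$ is a convex subset of a Euclidean space and $f$ is affine in $u$, they give the same trajectories and extremals as ordinary controls.

A *process* of duration $T\ge0$ is a pair $w=(T,\mu)$, where $\mu$ is a relaxed control on $[0,1]$. Its trajectory from a given point solves $\dot x=Tf(x,\mu)$ on $[0,1]$. Fix a dense sequence $\{\varphi_j\}_{j\ge1}$ in the ball of radius $1/2$ of $C(U)$. The processes form a complete metric space under
$$d(w,w')=|T-T'|+\int_0^1\sum_j2^{-j}\Big|\int_U\varphi_j\,d(\mu(t)-\mu'(t))\Big|\,dt.$$
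Trajectories depend continuously on processes. Concatenation of two processes is continuous wherever the total duration is positive.

**Definition 2.** Put $H(x,p)=\max_{u\in U}\langle p,f(x,u)\rangle$.

(a) An *extremal* of duration $T>0$ is an absolutely continuous curve $(x,p):[0,T]\to T^*M$, with $p$ nowhere zero, such that for some relaxed control and almost every time
$$\dot x=f(x,\mu),\qquad \dot p=-p\,f_x(x,\mu),\qquad \langle p,f(x,\mu)\rangle=H(x,p)\ge0.$$
These are the conditions of the maximum principle for the minimum time problem.

(b) The system is *controllable* if, for all $x,y\in M$, some process steers $x$ to $y$.

(c) A *steering law* is a continuous map $\Sigma$ from a neighborhood of the diagonal of $M\times M$ to the processes of positive duration, such that $\Sigma(x,y)$ steers $x$ to $y$.

A steering law implies controllability because $M$ is connected. The trajectory of $\Sigma(x,x)$ may be a long loop.

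Write $\mathcal A^b(x,y)$ for the set of processes of duration at most $b$ that steer $x$ to $y$.

**Proposition 4.** *Let $0<a<b$. If no extremal from $x$ to $y$ has duration in $[a,b]$, then $\mathcal A^a(x,y)$ is a strong deformation retract of $\mathcal A^b(x,y)$.*

**Proof.** Let $\mathcal W$ consist of the processes that steer $x$ into a closed coordinate ball centered at $y$. Let $J$ be the duration, let $S$ be the coordinate vector of the endpoint, and let $Q=\{0\}$.

Suppose that $w=(T,\mu)$ has $T>0$ and that its trajectory $x_w$ ends in the interior of the ball. For $|\theta|\le1$ and a relaxed control $\nu$, the formula
$$h((T',\mu'),s)=\big(T'+\tfrac s2\theta,\ (1-\tfrac s2)\mu'+\tfrac s2\nu\big)$$
defines a local deformation at $w$. The derivative of $\Phi\circ h$ with respect to $s$ exists and is jointly continuous. At $(w,0)$ it equals $\frac12(\theta,z(1))$, where $z(0)=0$ and
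$$\dot z=Tf_x(x_w,\mu)z+\theta f(x_w,\mu)+T\big(f(x_w,\nu)-f(x_w,\mu)\big).$$
Thus $\frac12(\theta,z(1))$ is a continuous $\delta$-derivate for every $\delta>0$.

Assume that there is no such retraction. Theorem 3 gives processes $(T_k,\mu_k)$ with $1/k$-multipliers $(\psi_k^0,\psi_k)$. Their trajectories $x_k$ satisfy $x_k(1)\to y$. Let $\dot p_k=-T_kp_kf_x(x_k,\mu_k)$ with $p_k(1)=-\psi_k$. For large $k$, inequality (1) yields
$$\theta\Big(\psi_k^0-\int_0^1\langle p_k,f(x_k,\mu_k)\rangle dt\Big)-T_k\int_0^1\langle p_k,f(x_k,\nu)-f(x_k,\mu_k)\rangle dt\ge-\frac2k\tag{5}$$
for all $\theta$ and $\nu$.

Along a subsequence, $T_k\to T\in[a,b]$, the multipliers converge to a unit vector $(\psi^0,\psi)$, and $\mu_k\to\mu$ weakly as measures on $[0,1]\times U$. The curves $(x_k,p_k)$ then converge uniformly to a solution $(\bar x,p)$ of the corresponding equations [22]. Inequality (5) passes to the limit.

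Taking $\nu=\mu$ and $\theta=\pm1$ gives
$$\int_0^1\langle p,f(\bar x,\mu)\rangle dt=\psi^0\ge0.$$
If $\psi=0$, then $p=0$ and $\psi^0=0$, which is impossible. So $p$ never vanishes. Taking $\theta=0$ and a measurable maximizer for $\nu$ gives the maximum condition. As usual for an autonomous system, this condition makes $H(\bar x,p)$ constant, so $H=\psi^0\ge0$. Rescaling time gives an extremal from $x$ to $y$ of duration $T$, a contradiction. □

The next proposition produces steering laws in the presence of a strong drift.

**Proposition 5.** *Suppose that the fields $f_u=f(\cdot,u)$ are smooth and that the group generated by their flows is transitive on $M$, as it is when they are bracket generating. Suppose also that every map $e^{-tf_u}$, $t>0$, is a $C^1$-limit of compositions of forward flows. Then (4) has a steering law.*

**Proof.** The $C^1$-closure of the set of forward compositions is a semigroup, so it contains the whole group. By the orbit theorem [20] and compactness, finitely many pullbacks $Y_i=g_i^*f_{u_i}$, $1\le i\le N$, with $g_i$ in the group, span every tangent space. Put
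$$E(t,x)=e^{t_NY_N}\circ\cdots\circ e^{t_1Y_1}(x).$$
Choose a right inverse $B(x):T_xM\to\mathbb R^N$ of $\partial_tE(0,x)$ depending smoothly on $x$. The map
$$(x,v)\mapsto\big(x,E(B(x)v,x)\big)$$
embeds a small closed disc bundle, on which $|B(x)v|<1$, onto a neighborhood of the diagonal. Every sufficiently $C^1$-close map has the same property.

In the expression
$$e^{t_iY_i}=\big(g_i^{-1}\circ e^{-f_{u_i}}\big)\circ e^{(1+t_i)f_{u_i}}\circ g_i,$$
replace the two factors independent of $t_i$ by $C^1$-close forward compositions. This changes $E$ into a map $\tilde E$ for which $\tilde E(t,x)=y$ has a continuous solution $t(x,y)$ near the diagonal. The map $\tilde E(t,\cdot)$ is the flow of a piecewise constant control whose switching times depend continuously on $t$. This gives the steering law. □

**Example 2.** A smooth bracket generating system has a steering law in each of the following cases.

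(a) All the $f_u$ are Killing fields of one Riemannian metric. The isometry group is a compact Lie group, so $e^{-tf_u}$ is a limit of maps $e^{sf_u}$ with $s>0$. This covers $\dot g=(A+\sum u_iB_i)g$ on $SU(n)$ with $A,B_i\in\mathfrak{su}(n)$ and any compact control set, as well as the induced systems on spheres and projective spaces.

(b) $f_u=X_0+\sum u_iX_i$, where $0\in U=-U$ and only $X_0$ is assumed to be Killing. The backward flow of $X_0$ is approximated as in (a). The identity $-f_u=f_{-u}-2X_0$ and the Trotter product formula then apply to the other fields.

We need two more lemmas.

**Lemma 6.** *Suppose that (4) is controllable, and fix $o\in M$.*

(1) *There is $D$ such that every point can be steered to every point in a positive time at most $D$.*

(2) *The classes of closed trajectories at $o$ generate the group $\pi_1(M,o)$.*

**Proof.** The set $M_k$ reachable from $o$ in time at most $k$ is compact. By Baire's theorem some $M_k$ contains a nonempty open set $B$. Given $z\in M$, choose a process steering a point of $B$ to $z$. Its flow $\phi$ is a homeomorphism, so $\phi(B)$ is a neighborhood of $z$ reachable from $o$ in bounded time. Compactness gives a bound on all of $M$. The same argument for $-f$ bounds the time needed to reach $o$. Inserting a fixed loop of positive duration at $o$ proves (1).

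Let $M'\to M$ be the connected covering associated with the subgroup generated by closed trajectories at $o$. If $\alpha,\alpha'$ are trajectories from $o$ to $z$ and $\beta$ is one from $z$ to $o$, then $[\alpha\beta][\alpha'\beta]^{-1}$ lies in this subgroup. Thus the lifts of $\alpha$ and $\alpha'$ from the base point have the same endpoint $s(z)$. This defines a section $s:M\to M'$.

The set $s(M_k)$ is a bounded-time reachable set of the lifted system, so it is compact. It projects bijectively onto $M_k$, and hence $s$ is continuous on $B$. If $\phi'$ is the lifted flow of the process above, then $s\circ\phi=\phi'\circ s$. Therefore $s$ is continuous near every $z$. A connected covering with a continuous section is trivial, which proves (2). □

Let $\Omega(x,y)$ be the space of continuous paths from $x$ to $y$. Homology has rational coefficients. Concatenation makes $H_*(\Omega(y,y))$ an algebra and $H_*(\Omega(x,y))$ a right module over it. Let $V_b$ be the image of $H_*(\mathcal A^b(x,y))$ in $H_*(\Omega(x,y))$. The following facts are classical.

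**Lemma 7.** (1) *Each $V_b$ is finite dimensional.*

(2) *If $\pi_1(M)$ is finite, there is a smooth family of loops at $o$, parametrized by a sphere of positive dimension, whose homology class has all its powers nonzero.*

**Proof.** (1) The trajectories in question are uniformly Lipschitz, so they can be deformed into broken geodesics with a fixed number of short pieces [16, §16]. These lie in a compact subset of a finite-dimensional manifold of broken geodesics. That subset lies in a compact submanifold with boundary, whose homology is finite dimensional.

(2) The universal cover $\tilde M$ is closed, so its reduced rational cohomology is nonzero and finite dimensional. Its minimal Sullivan model has a generator of odd degree, since otherwise its cohomology would be a nontrivial polynomial algebra. Hence $\pi_m(\Omega\tilde M)\otimes\mathbb Q\ne0$ for some even $m>0$. By the Milnor–Moore theorem, $H_*(\Omega\tilde M)$ is the enveloping algebra of the graded Lie algebra $\pi_*(\Omega\tilde M)\otimes\mathbb Q$. By the Poincaré–Birkhoff–Witt theorem, a nonzero element of even degree in this Lie algebra has nonzero powers. See [11, §§15, 21]. Finally, $\Omega\tilde M$ is the identity component of $\Omega(o,o)$. □

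**Theorem 8.** *Suppose that (4) is controllable, and that either $\pi_1(M)$ is infinite or (4) has a steering law. Then there is $L>0$ such that, for all $x,y\in M$ and all $\tau>0$, some extremal from $x$ to $y$ has duration in $[\tau,\tau+L]$.*

**Proof.** We first find $L\ge D$, independent of $y$, with the following property.

(∗) There are classes $\beta_i\in H_*(\Omega(y,y))$ that generate an infinite-dimensional subalgebra and are represented by families of closed trajectories with durations in $(0,L]$.

Suppose that $\pi_1(M)$ is infinite. It is finitely generated, so Lemma 6 gives closed trajectories $g_1,\dots,g_r$ at $o$ that generate it. Let $g_0$ be the trivial loop of duration zero. Choose trajectories $\alpha$ from $y$ to $o$ and $\alpha'$ from $o$ to $y$, with durations in $(0,D]$. The loops $\alpha g_i\alpha'$ generate $\pi_1(M,y)$, because
$$[\alpha g_i\alpha'][\alpha g_0\alpha']^{-1}=[\alpha g_i\alpha^{-1}].$$
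The semigroup they generate is infinite, since a finite subsemigroup of a group is a subgroup. Their classes in $H_0$ therefore satisfy (∗).

Now suppose that $\pi_1(M)$ is finite and that $\Sigma$ is a steering law. Conjugate the family in Lemma 7(2) by a minimizing geodesic from $y$ to $o$. This gives a family of loops $c$ at $y$, with a Lipschitz bound independent of $y$, whose class $\beta$ has nonzero powers. Choose a large multiple $N$ of the order of $\pi_1(M)$, independent of $y$, and put $t_i=i/N$. Replace each $c$ by the concatenation of the processes
$$\Sigma(c(t_{i-1}),c(t_i)),\qquad i=1,\dots,N.$$
The resulting durations are bounded independently of $y$.

Let $\gamma_z$ be the trajectory of $\Sigma(z,z)$. For $t_{i-1}\le\theta\le t_i$, follow $c$ from $t_{i-1}$ to $\theta$ and then use $\Sigma(c(\theta),c(t_i))$. This deforms the $i$th piece into $c|_{[t_{i-1},t_i]}$ followed by $\gamma_{c(t_i)}$. Next slide each inserted loop to the end of $c$ through the loops $\gamma_{c(\theta)}$. These homotopies of paths depend continuously on $c$, and they deform the new family into $c\,\gamma_y^N$. The loop $\gamma_y^N$ is contractible, so the new family represents $\beta$. This proves (∗).

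Assume now that no extremal from $x$ to $y$ has duration in $[\tau,\tau+L]$. Proposition 4 gives $V_\tau=V_{\tau+L}$. Concatenating processes, we obtain
$$V_\tau\,\beta_i\subset V_{\tau+L}=V_\tau.$$
Since $L\ge D$, the space $V_\tau$ contains the class $\omega$ of a single trajectory from $x$ to $y$. It therefore contains $\omega\mathcal R$, where $\mathcal R$ is the subalgebra in (∗). Multiplication by $\omega$ is injective, because concatenation with a fixed path is a homotopy equivalence. Thus $V_\tau$ is infinite dimensional, contrary to Lemma 7(1). □

## 4. A controllable system with few extremals

Let $S^n\subset\mathbb R^{n+1}$ be the unit sphere, $n\ge2$, and let $\|\cdot\|$ denote the round norm on vectors and covectors. Zermelo's navigation problem with wind $F$ is the system
$$\dot x=F(x)+u-\langle u,x\rangle x,\qquad u\in\mathbb R^{n+1},\ |u|\le1.\tag{6}$$
Its velocities are $F(x)+v$ with $\|v\|\le1$, and
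$$H(x,p)=\langle p,F(x)\rangle+\|p\|.$$
For $p\ne0$ the maximizing control is unique, so extremals solve Hamilton's equations for $H$. If $\|F\|<1$ everywhere, they are the geodesics of a Finsler metric [3]. For the geometry of stronger winds see [5].

Our wind has a saddle at the south pole and vanishes near the north pole. This pattern was suggested by Fiedorowicz's finite monoid whose classifying space has the homotopy type of $S^2$ [12]. The proof does not use that result.

Identify $S^n$ with $\mathbb R^n\cup\{\infty\}$ by stereographic projection from the north pole. Write
$$x=(\xi,\eta)\in\mathbb R^{n-1}\times\mathbb R,\qquad p=(p_\xi,p_\eta),\qquad r=|x|,$$
where $|\cdot|$ is the Euclidean norm. Then
$$\|v\|=\frac{2|v|}{1+r^2},\qquad \|p\|=\frac{1+r^2}{2}|p|.$$

The field $(-\xi,(n-1)\eta)$ has Euclidean divergence zero, so its contraction with the Euclidean volume form is exact. Cutting off a primitive gives a smooth, compactly supported, divergence-free field $F_0$ that agrees with it for $r\le1$. Put
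$$C=\sup|DF_0|\ge1,\qquad \rho=48C,\qquad F(x)=4\rho\,F_0(x/\rho).$$
Then
$$F(x)=4(-\xi,(n-1)\eta)\ \text{ for }r\le \rho,\qquad |DF|\le4C,\qquad |F(x)|\le4Cr.\tag{7}$$
The field $F$ is smooth on $S^n$. It preserves any smooth volume form that is Euclidean on a ball containing its support.

**Lemma 9.** *System (6) is controllable for every $C^1$ wind $\tilde F$ with $\sup\|\tilde F-F\|\le1/2$.*

**Proof.** All velocities $F(x)+v$ with $\|v\|\le1/2$ are available, and we use only these. In a region where $\|F\|<1/2$, any smooth path can be followed at a sufficiently small speed. There are two such regions to consider. One is a small ball $\mathcal S$ about the origin. The other is the cap $\mathcal N=\{r\ge \rho\}\cup\{\infty\}$, on which $\|F\|\le8C/\rho=1/6$.

By (7), the forward orbit of $F$ through any point meets $\mathcal S\cup\mathcal N$, and so does the backward orbit. The flow along the $\eta$-axis leads from $\mathcal S$ to $\mathcal N$. The flow in the hyperplane $\eta=0$ leads from $\mathcal N$ to $\mathcal S$. Hence every point can be steered to every other. □

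Define
$$\Gamma(x,p)=p\cdot x+\tfrac14\big(|p_\eta|-|p_\xi|\big).\tag{8}$$
The second term is an escape function for the saddle, of the kind used in hyperbolic dynamics; see [10] for example.

In the coordinate $s=x/r^2$ near $\infty$,
$$x\cdot\partial_x=-s\cdot\partial_s,\qquad \partial_{x_i}=|s|^2\partial_{s_i}-2s_i\,s\cdot\partial_s.$$
Thus $p\cdot x$ and the components of $p$ have the form $\langle p,Y\rangle$ for smooth fields $Y$ on $S^n$ that vanish at $\infty$. It follows that $\Gamma$ is locally Lipschitz on $T^*S^n$ and that, for some constant $C_1$,
$$|\Gamma(x,p)|\le C_1\operatorname{dist}(x,\infty)\,\|p\|.\tag{9}$$

**Lemma 10.** *If $\tilde F$ is sufficiently $C^1$-close to $F$, then every extremal for the wind $\tilde F$ satisfies*
$$\frac{d}{dt}\Gamma(x(t),p(t))\le-\tfrac14\|p(t)\|\quad\text{for almost every }t.\tag{10}$$

**Proof.** Extremals are $C^1$ curves, so $\Gamma$ has a right derivative along them. Dots will denote right derivatives. Since $\|\tilde F(\infty)\|<1$, an extremal has nonzero velocity at $\infty$ and passes through it only at isolated times. We may therefore compute in $\mathbb R^n$.

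First let $\tilde F=F$. Hamilton's equations are
$$\dot x=F(x)+\frac{1+r^2}{2}\frac{p}{|p|},\qquad \dot p=-DF(x)^{\mathsf T}p-|p|\,x.$$
They give
$$\frac d{dt}(p\cdot x)=p\cdot\big(F(x)-DF(x)x\big)+\frac{1-r^2}{2}|p|.\tag{11}$$

Suppose that $r\le \rho$. The first term on the right of (11) vanishes, because $F$ is linear there. Also
$$\dot p_\xi=4p_\xi-|p|\xi,\qquad \dot p_\eta=-4(n-1)p_\eta-|p|\eta.$$
Since $n\ge2$,
$$\frac d{dt}\big(|p_\eta|-|p_\xi|\big)\le-4\big(|p_\eta|+|p_\xi|\big)+\big(|\eta|+|\xi|\big)|p|\le(-4+2r)|p|.$$
Using $2r\le1+r^2$, we obtain
$$\dot\Gamma\le\Big(\frac{1-r^2}{2}-1+\frac r2\Big)|p|\le-\frac{1+r^2}{4}|p|.$$

Suppose that $r\ge \rho$. By (7), the first term on the right of (11) is at most $8Cr|p|$. The derivative of $|p_\eta|-|p_\xi|$ is at most $2|\dot p|\le2(4C+r)|p|$. Hence
$$\dot\Gamma\le\Big(8Cr+2C+\frac r2+1-\frac{1+r^2}{2}\Big)|p|\le\Big(12Cr-\frac{1+r^2}{2}\Big)|p|\le-\frac{1+r^2}{4}|p|,$$
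because $r\ge48C$. In both regions, $\dot\Gamma\le-\frac12\|p\|$.

Now replace $F$ by $\tilde F$. At a given point $(x,p)$, the derivative of a function $\langle p,Y\rangle$ changes by $\langle p,[\tilde F-F,Y]\rangle$. Formula (8) expresses $\Gamma$ as a globally Lipschitz function of $n+1$ such functions. So $\dot\Gamma$ changes by at most a constant times $\|\tilde F-F\|_{C^1}\|p\|$. This proves (10). □

**Theorem 11.** *Let $n\ge2$, and let $F$ be the smooth volume-preserving wind constructed above. For every wind $\tilde F$ in some $C^1$-neighborhood of $F$, system (6) has the following properties.*

(1) *It is controllable.*

(2) *No extremal joins $\infty$ to itself, and no extremal satisfies $(x(T),p(T))=(x(0),p(0))$.*

(3) *If $\|\tilde F\|<1$ at two given points, then the durations of the extremals from the first to the second are bounded.*

*For the wind $F$ itself, each $y\ne\infty$ sufficiently close to $\infty$ is reached from $\infty$ by exactly one extremal, up to a positive multiple of $p$.*

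**Proof.** Property (1) is Lemma 9. By Lemma 10, $\Gamma$ strictly decreases along every extremal. By (9), it vanishes on the cotangent space at $\infty$. This proves (2).

Consider an extremal from $x$ to $y$, where $\|\tilde F(x)\|<1$ and $\|\tilde F(y)\|<1$. The constant value of $H$ is positive, so we may normalize it to be $1$. Put $m=1+\max\|\tilde F\|$. Then
$$\|p(t)\|\ge\frac1m,\qquad \|p(0)\|\le\frac1{1-\|\tilde F(x)\|},\qquad \|p(T)\|\le\frac1{1-\|\tilde F(y)\|}.$$
Integrating (10) and using (9), we get
$$T\le4mC_1\left(\frac{\operatorname{dist}(x,\infty)}{1-\|\tilde F(x)\|}+\frac{\operatorname{dist}(y,\infty)}{1-\|\tilde F(y)\|}\right).\tag{12}$$
This proves (3).

Finally, let $\tilde F=F$ and $x=\infty$, and let $y$ be close to $\infty$. By (12), every extremal from $\infty$ to $y$ has duration less than $\pi$ and stays in a cap on which $F=0$. It is therefore the minimizing unit speed geodesic from $\infty$ to $y$. Conversely, that geodesic is an extremal. □

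Proposition 4 shows that, for these winds, every compact family of round trips from $\infty$ can be deformed through round trips into an arbitrarily small cap. By Theorem 8, the systems have no steering law. They also show that a volume-preserving drift cannot replace the Killing drift in Example 2(b).

The counterexample extends to products of spheres of dimensions at least two, with independent controls. The product is controllable because each factor can wait at $\infty$. Along an extremal some factor has $p\ne0$, and (10), whose proof does not use the sign of $H$, applies to that factor. So no extremal joins $(\infty,\dots,\infty)$ to itself. We have not determined whether every closed manifold with finite fundamental group carries a counterexample.

## References

[1] A.A. Agrachev, F. Boarotto, A. Lerario, Homotopically invisible singular curves, arXiv:1603.08937.

[2] A.A. Agrachev, S.A. Vakhrameev, Morse theory and optimal control problems, in: Nonlinear Synthesis, Birkhäuser, Boston, 1991.

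[3] D. Bao, C. Robles, Z. Shen, Zermelo navigation on Riemannian manifolds, J. Differential Geom. 66 (2004) 377–435.

[4] F. Boarotto, A. Lerario, Homotopy properties of endpoint maps and a theorem of Serre in subriemannian geometry, arXiv:1502.07452.

[5] E. Caponio, M.A. Javaloyes, M. Sánchez, Wind Finslerian structures: from Zermelo's navigation to the causality of spacetimes, Mem. Amer. Math. Soc. 300 (2024).

[6] J.-N. Corvellec, M. Degiovanni, M. Marzocchi, Deformation properties for continuous functionals and critical point theory, Topol. Methods Nonlinear Anal. 1 (1993) 151–171.

[7] M. Degiovanni, M. Marzocchi, A critical point theory for nonsmooth functionals, Ann. Mat. Pura Appl. 167 (1994) 73–100.

[8] J. Dominy, H. Rabitz, Dynamic homotopy and landscape dynamical set topology in quantum control, arXiv:1102.4360.

[9] K. Fan, Minimax theorems, Proc. Natl. Acad. Sci. USA 39 (1953) 42–47.

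[10] F. Faure, J. Sjöstrand, Upper bound on the density of Ruelle resonances for Anosov flows, Comm. Math. Phys. 308 (2011) 325–364.

[11] Y. Félix, S. Halperin, J.-C. Thomas, Rational Homotopy Theory, Springer, New York, 2001.

[12] Z. Fiedorowicz, A counterexample to a group completion conjecture of J.C. Moore, Algebr. Geom. Topol. 2 (2002) 33–35.

[13] L.A. Lyusternik, A.I. Fet, Variational problems on closed manifolds, Dokl. Akad. Nauk SSSR 81 (1951) 17–18.

[14] M. McAsey, L. Mou, A multiplier rule on a metric space, J. Math. Anal. Appl. 337 (2008) 1064–1071.

[15] M. McAsey, L. Mou, A proof of a general maximum principle for optimal controls via a multiplier rule on metric space, J. Math. Anal. Appl. 337 (2008) 1072–1088.

[16] J. Milnor, Morse Theory, Princeton University Press, Princeton, NJ, 1963.

[17] A.V. Sarychev, On homotopy properties of the space of trajectories of a completely nonholonomic differential system, Soviet Math. Dokl. 42 (1991) 674–678.

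[18] A.S. Schwarz, Geodesic arcs on Riemann manifolds, Uspekhi Mat. Nauk 13 (6) (1958) 181–184.

[19] J.-P. Serre, Homologie singulière des espaces fibrés. Applications, Ann. of Math. 54 (1951) 425–505.

[20] H.J. Sussmann, Orbits of families of vector fields and integrability of distributions, Trans. Amer. Math. Soc. 180 (1973) 171–188.

[21] S.A. Vakhrameev, Morse theory and Lyusternik–Shnirel'man theory in geometric control theory, J. Math. Sci. 71 (1994) 2434–2485.

[22] J. Warga, Optimal Control of Differential and Functional Equations, Academic Press, New York, 1972.
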